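# The Planck-cell limit and the onset of entanglement advantage in learning signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A grid-state sensor measures position and momentum displacements to arbitrary precision, but only modulo a lattice. We ask whether a better probe could avoid this aliasing, and prove that none can. An $n$-mode sensor entangled with a $d$-dimensional ancilla finely resolves displacements on a phase-space volume of at most $d(2\pi\hbar)^n$, whatever its energy or measurement. This limit determines what entanglement is worth for learning the characteristic function of a random signal. For $n\ge2$ and large bandwidth, signals supported on $V$ Planck cells take $\Theta((1+V/d)/\epsilon^2)$ queries, regardless of the shape of the support. For signals with a Gaussian envelope of $s$ photons per mode, the exponential advantage of entanglement begins exactly at $s=1/e$. Previously, hardness without entanglement was known for $s>1$, and efficient learning for $s=O(1/\log n)$. Below the threshold one control qubit suffices, and entanglement among $\Theta(\log n)$ of the sensor modes is necessary and sufficient.

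## I. Introduction

A classical signal acts on $n$ bosonic modes by displacing them at random. Oh et al. [2] showed that the characteristic function of this displacement can be learned with a number of queries independent of $n$ if each mode has an entangled partner, and that exponentially many queries are needed otherwise. The separation has been demonstrated optically [3].

Kannan et al. [1] recently found that entanglement is unnecessary for weak signals. Their learner uses one control qubit to prepare a product of grid states [4, 5], and reads each displacement modulo a lattice. It succeeds when the signal rarely leaves one lattice cell, which for a Gaussian envelope means $O(1/\log n)$ photons per mode. Stronger signals are aliased. They suggest that other lattices might tolerate a constant signal strength.

This raises a more basic question. Is aliasing a defect of grid states, or is it forced on every sensor that resolves both quadratures? For qubits a dimension count would answer the question. An oscillator has infinite dimension, however, and a probe of unbounded energy carries unboundedly many bits about a displacement.

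In this paper we show that aliasing is forced, and that the cell of a grid state already has the largest possible volume. We then use this fact to find the query complexity of signal learning as a function of the available entanglement.

## II. The Planck-cell limit

We set $\hbar=1$, so that a Planck cell of the phase space $\mathbb R^{2n}$ has volume $(2\pi)^n$. The sensor may be entangled with an ancilla of dimension $d$, which the signal does not touch. The entanglement-free case is $d=1$. None of our lower bounds restricts the energy.

**Theorem 1** (One Planck cell per ancilla dimension). *Let $S\subset\mathbb R^{2n}$ be a measurable subset of a ball of radius $\varrho$. For every probe, every measurement returning an estimate $\hat\alpha$ of a single displacement $\alpha$, and every $r>0$,*

$$\int_S\Pr\big[\,|\hat\alpha-\alpha|\le r\ \big|\ \alpha\,\big]\,d\alpha\ \le\ d\,(2\pi)^n e^{r\varrho}.$$

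*The constant $d(2\pi)^n$ is optimal for all $n$ and $d$.*

Thus the grid sensor of Ref. [5] and its oscillator–qudit extension [6] have the largest possible dynamic range at fine resolution.

We next consider the learning task of Refs. [1, 2]. Each query applies a fresh displacement drawn from an unknown law $P$. Afterwards the learner receives a frequency $\beta$ with $|\beta|^2\le\kappa n$, and must estimate the characteristic function of $P$ at $\beta$ to accuracy $\epsilon$. We take $\epsilon\le1/40$ throughout.

**Theorem 2** (Volume law). *Let $n\ge2$. Let $S$ be a compact set of volume $V(2\pi)^n$, with $V\ge1$, inside a ball of radius $\varrho$. For every $\kappa\ge4\max(\varrho^2,100)$, the query complexity of learning the signals supported on $S$ is*

$$\Theta\!\left(\frac{1+V/d}{\epsilon^2}\right),$$

*with universal constants.*

Each entangled ancilla qubit therefore halves the cost, until the ancilla has one dimension for each occupied cell.

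Our main application concerns the class $\mathcal G_s$ of laws with density at most $2g_s$. Here $g_s$ is the centered Gaussian of variance $s$ per quadrature, which adds $s$ photons per mode. This class contains the three-peak family of Refs. [1, 2]. Its typical displacements fill about $(es)^n$ Planck cells.

**Theorem 3** (Sharp threshold for entanglement advantage). *Fix $s,\kappa,\epsilon>0$, take $d=1$, and let $n\to\infty$.*

1. *If $s<1/e$, then $\mathcal G_s$ can be learned with $\lceil12/\epsilon^2\rceil$ queries, one control qubit, and polynomial energy and computation time.*
2. *If $s>1/e$, then $\exp(\Omega(n))$ queries are necessary, already for the three-peak family. This holds even with unlimited quantum memory, provided that the sensor is not entangled with the memory when it is queried.*
3. *If $s>1/e$ and $\kappa\ge4s$, then the query complexity $N$ of $\mathcal G_s$ satisfies*
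$$(es)^n e^{-4ns/\kappa-O(\sqrt n)}\le N\le(es)^ne^{O(\sqrt n)}.$$

With entangled ancilla modes, $O(\epsilon^{-2})$ queries suffice for every $s$ [2]. The exponential advantage thus begins at $s=1/e$, independently of $\kappa$. With $\nu n$ ancilla qubits the threshold moves to $2^\nu/e$ (Theorem D.2 and Corollary E.4).

An entanglement-free protocol may still entangle the sensor modes with one another. It has *entanglement depth* at most $m$ if its probes are products over blocks of at most $m$ modes.

**Theorem 4** (Logarithmic entanglement depth). *The protocol in Theorem 3(1) has entanglement depth $O(\log n)$. Conversely, there is $c(\kappa)>0$ such that, for any $s=s(n)\le1$, protocols of depth at most $c(\kappa)\,s\ln n$ need $\exp(\Omega(\sqrt n/\log n))$ queries to learn $\mathcal G_s$.*

In particular, the condition $s=O(1/\log n)$ in Ref. [1] is optimal for product probes.

## III. Methods

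### A. Lower bounds from an operator inequality

In finite dimensions, converse bounds for identifying an operation start from $\rho\le I$ and finish by taking the trace of $I$. We find a substitute with finite trace. If $\mathcal N_s$ adds Gaussian noise of variance $s$, then every $n$-mode state satisfies

$$\mathcal N_\delta(\rho)\le\delta^{-n}\,\mathcal N_{1/\delta}(\rho),\qquad0<\delta<1.$$

The same operator on the right also dominates displaced copies of the left side, up to an explicit factor. Pairing this inequality with a measurement gives Theorem 1.

To pass from estimation to learning, we average the accessible feature information (AFI) of Ref. [1] over frequencies. The average is at most the score of one particular estimator of the displacement, to which the same inequality applies.

### B. Learning through aliasing

A lattice sensor returns a coset containing the true displacement and about $V/d$ aliases in $S$. We sum the desired Fourier character over all these candidates and subtract the average contribution of the aliases. For a random symplectic lattice the resulting estimator is nearly unbiased and has variance $O(1+V/d)$. Below the Gaussian threshold there is usually no alias, even on blocks of logarithmically many modes.

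## IV. Discussion

Ancilla entanglement is not needed to resolve both quadratures of a displacement finely. What it supplies is dynamic range, at a rate of one Planck cell per unit of Schmidt rank.

The value $1/e$ is familiar from coding theory. It is the noise variance at which the lattice-code rate $\ln(1/(es))$ for the additive Gaussian channel vanishes [7, 8]. That rate is an achievability result, and a quantum code may correct a displacement without identifying it. Theorem 3 shows that, for learning, no probe passes this point.

---

# Appendices

**Roadmap.** Appendix A discusses earlier work and Appendix B fixes the model. Appendix C proves the operator inequality, the bound in Theorem 1, and the reduction from learning to estimation. Appendices D and E contain the lower and upper bounds. Theorem 2 combines Theorems D.1 and E.3. Theorem 3 combines Theorem D.2, Corollary E.4 and Theorem E.5. Theorem 4 combines Theorems D.3 and E.5.

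## Appendix A: Overview and related works

### 1. Learning displacement channels

The lower bound of Ref. [2] for a finite Gaussian envelope, restated in Appendix E.5 of Ref. [1], assumes $2\sigma^2\le M_\kappa$ for a constant $M_\kappa<1$. In the conventions of Ref. [2] the quadrature variance is $s=1/(2\sigma^2)$, so that bound requires $s>1$. For smaller $s$, Ref. [2] proves hardness only against Gaussian protocols. The learner in Appendix F.5 of Ref. [1] covers $s=O(1/\log n)$, and the suggestion to try other lattices appears there.

References [9, 10] study a single quadrature fixed in advance, where the limiting resource is energy or squeezing. For Pauli channels, a tradeoff between ancilla qubits and queries was developed in Ref. [11].

### 2. Grid sensors and borrowed techniques

Displacement sensing by phase estimation of grid states is due to Duivenvoorden, Terhal and Weigand [5]. Chakraborty and Albert [6] showed that an entangled qudit enlarges the cell by a factor $d$. Lemma E.1 combines these constructions. Abdullah [12] extends the range using repeated applications of the same displacement, and derives limits for position measurements on grid probes. We know of no earlier sharp bound on the range of arbitrary probes.

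The two-copy representation of Gaussian noise in Lemma C.1 follows the approach of Refs. [2, 13]. The operator inequality that we extract from it appears to be new, and is analogous to the reduction criterion [14]. Lemma C.3 uses the pretty good measurement [15].

The random lattices in Appendix E come from Buser and Sarnak [16]. Lemma E.2 is an elementary variant, valid for every $d$, of the second-moment bound of Kelmer and Yu [17]. The counting argument reaching $1/e$ in Theorem E.5 is that of Poltyrev [18] and of Harrington and Preskill [8], applied to short blocks.

## Appendix B: Preliminaries and definitions

Write $\alpha=(x,p)\in\mathbb R^n\times\mathbb R^n$ and $D(\alpha)=e^{i(p\cdot\hat x-x\cdot\hat p)}$. With $\Omega(\alpha,\alpha')=x\cdot p'-p\cdot x'$, we have

$$D(\alpha)D(\alpha')=e^{-i\Omega(\alpha,\alpha')}D(\alpha')D(\alpha).$$

For a state $\rho$ of the sensor $A$ and an ancilla $R$, let $\rho_\alpha=D(\alpha)\rho D(\alpha)^\dagger$, with $D$ acting on $A$. A signal $P$ induces the channel $\rho\mapsto\int\rho_\alpha\,dP$ and has characteristic function $\lambda_P(\beta)=\mathbb E_Pe^{i\Omega(\beta,\alpha)}$. We put

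$$g_s(\alpha)=(2\pi s)^{-n}e^{-|\alpha|^2/(2s)},\qquad k_t(\alpha)=e^{-t|\alpha|^2/2},$$

and write $\mathcal N_s$ for the channel induced by $g_s$.

Under $g_s$, the variable $|\alpha|^2$ has mean $2ns$ and variance $4ns^2$. By the Chernoff bound, its tail beyond $2nsz$ has probability at most $e^{-n(z-1-\ln z)}$. This is the upper tail for $z>1$ and the lower tail for $0<z<1$.

**Definition B.1** (Post-hoc learning). A protocol learns a class $\mathcal P$ if the following holds for every $P\in\mathcal P$ and every $|\beta|^2\le\kappa n$. After completing its queries and then receiving $\beta$, it estimates $\lambda_P(\beta)$ within $\epsilon$ with probability at least $2/3$.

**Definition B.2** (Sensing architectures). A *$d$-probe* is a pure state of $AR$ with $\dim R=d$.

In each round, a *$d$-ancilla protocol* prepares a $d$-probe, queries the channel, and measures $AR$ with an arbitrary POVM. Its choices may be random and adaptive, and are recorded in the transcript. Mixed probes are included through this randomization. This is our default model.

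A *coherent $d$-ancilla protocol* may keep any quantum memory, apply any channels between queries, and delay its final measurement until it receives $\beta$. Just before each query, the joint state of $A$ and the memory must be a mixture of pure states of Schmidt rank at most $d$.

A control qubit that is measured and reset before the query does not count toward $d$.

## Appendix C: The aliasing inequality

### 1. A common majorant for displaced states

**Lemma C.1.** *For every $d$-probe $\rho$, every $0<\delta<1$ and every $a\in\mathbb R^{2n}$,*

$$\int g_\delta(\alpha-a)\,\rho_\alpha\,d\alpha\ \le\ \delta^{-n}\exp\!\left(\frac{\delta|a|^2}{2(1-\delta^2)}\right)\mathcal N_{1/\delta}(\rho_A)\otimes I_R.\tag{C1}$$

*Proof.* Let $F_A$ and $F_R$ swap two copies of $A$ and of $R$, and define

$$W_{s,a}=\int g_s(\alpha-a)\,\big(D(\alpha)\otimes D(\alpha)^\dagger\big)F_A\,d\alpha.$$

Write $\rho=|\psi\rangle\langle\psi|$. For any vector $\phi$ of $AR$, the swap identity gives

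$$\langle\phi\otimes\psi|W_{s,a}\otimes F_R|\phi\otimes\psi\rangle=\int g_s(\alpha-a)\langle\phi|\rho_\alpha|\phi\rangle\,d\alpha,\tag{C2}$$

$$\langle\phi\otimes\psi|W_{s,0}\otimes I|\phi\otimes\psi\rangle=\langle\phi|\mathcal N_s(\rho_A)\otimes I_R|\phi\rangle.\tag{C3}$$

Let $\hat b=(\hat a_1-\hat a_2)/\sqrt2$ be the $n$ difference modes of the two copies of $A$, and let $\hat N=\hat b^\dagger\cdot\hat b$. Identify $(x,p)$ with $x+ip\in\mathbb C^n$. Then

$$F_A=(-1)^{\hat N},\qquad D(\alpha)\otimes D(\alpha)^\dagger=e^{\alpha\cdot\hat b^\dagger-\bar\alpha\cdot\hat b}.$$

Hence $W_{s,a}$ acts only on the difference modes, where it is an average of the unitaries $U_\alpha=e^{\alpha\cdot\hat b^\dagger-\bar\alpha\cdot\hat b}(-1)^{\hat N}$. The vectors $e_u=e^{u\cdot\hat b^\dagger}|0\rangle$ span a dense subspace, and

$$\langle e_u|U_\alpha|e_v\rangle=\exp\!\big(-\bar u\cdot v+\alpha\cdot\bar u+\bar\alpha\cdot v-|\alpha|^2/2\big).\tag{C4}$$

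Gaussian integration over $\alpha$ yields

$$\langle e_u|W_{s,a}|e_v\rangle=\frac1{(1+s)^n}\exp\!\left(\frac{s-1}{s+1}\,\bar u\cdot v+\frac{a\cdot\bar u+\bar a\cdot v}{1+s}-\frac{|a|^2}{2(1+s)}\right).\tag{C5}$$

Put $z=(1-\delta)/(1+\delta)$. Since $z^{\hat N}e_v=e_{zv}$, Equation (C5) shows that

$$W_{1/\delta,0}=\delta^n(1+\delta)^{-n}z^{\hat N}\ge0.$$

Now compare (C5) at $s=\delta$ with (C4) evaluated at $\sqrt z\,u$, $\sqrt z\,v$ and $\alpha=a/\sqrt{1-\delta^2}$. Because $\sqrt z/\sqrt{1-\delta^2}=1/(1+\delta)$, the two kernels agree up to a scalar, and we obtain

$$W_{\delta,a}=\delta^{-n}\exp\!\left(\frac{\delta|a|^2}{2(1-\delta^2)}\right)W_{1/\delta,0}^{1/2}\;U_{a/\sqrt{1-\delta^2}}\;W_{1/\delta,0}^{1/2}.$$

Insert this factorization in (C2), use that $U\otimes F_R$ has norm one, and apply (C3). ∎

**Theorem C.2** (Aliasing inequality). *For every $d$-probe, every measurement with outcome $\hat\alpha\in\mathbb R^{2n}$, and every $t>0$,*

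$$\int\mathbb E\big[k_t(\hat\alpha-\alpha)\,\big|\,\alpha\big]\;e^{-|\alpha|^2/(2t)}\,d\alpha\ \le\ d\,(2\pi)^n.\tag{C6}$$

*Proof.* Let $\delta=(t+1/t)^{-1}\le1/2$. Completing the square gives

$$k_t(a-\alpha)\,e^{-|\alpha|^2/(2t)}=(2\pi\delta)^n\,e^{-\delta|a|^2/2}\,g_\delta(\alpha-t\delta a).$$

We have $t^2\delta^2\le1-\delta^2$, because $\delta^{-2}\ge t^2+1$. Lemma C.1 with center $t\delta a$ therefore gives

$$\int k_t(a-\alpha)\,e^{-|\alpha|^2/(2t)}\rho_\alpha\,d\alpha\ \le\ (2\pi)^n\,\mathcal N_{1/\delta}(\rho_A)\otimes I_R.$$

The right side is independent of $a$ and has trace $d(2\pi)^n$. For a POVM with countably many outcomes, take the trace against the element for outcome $a$ and sum over $a$. The general case follows by rounding $\hat\alpha$ to finer and finer grids and using dominated convergence. ∎

By displacing the probe and the estimate, we may center the weight in (C6) at any point.

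*Proof of the bound in Theorem 1.* Center the weight at the center of the ball. It is then at least $e^{-\varrho^2/(2t)}$ on $S$. Also $k_t(\hat\alpha-\alpha)\ge e^{-tr^2/2}$ whenever $|\hat\alpha-\alpha|\le r$. Take $t=\varrho/r$. Optimality of the constant is shown after Lemma E.1. ∎

### 2. Averaging the accessible feature information

Fix a probe $\rho$ and a reference law $P_0$. For a bounded real function $f$, let $T_f=\int f(\alpha)\rho_\alpha\,dP_0$, and let $\sigma=T_1$.

For every Borel set $E$ we have $0\le T_{1_E}\le\sigma$. There is therefore a unique operator $0\le M(E)\le I$ on the support of $\sigma$ with

$$T_{1_E}=\sigma^{1/2}M(E)\,\sigma^{1/2}.$$

These operators form the *pretty good measurement*, which we complete arbitrarily on $\ker\sigma$. If $\alpha\sim P_0$, its outcome $\hat\alpha$ also has law $P_0$. Define its score

$$K_t(\rho;P_0)=\mathbb E\,k_t(\hat\alpha-\alpha).$$

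By uniqueness, the pretty good measurement of a product probe and a product reference law is the product measurement. The score is then multiplicative.

For an experiment with outcome $Y$ and a function $f$ centered under $P_0$, the AFI of Ref. [1] is

$$\mathsf A(f)=\mathbb E\,\mathsf r(Y)^2,\qquad\mathsf r(Y)=\mathbb E[f(\alpha)\mid Y].$$

Let $h_\gamma(\alpha)=\sin\Omega(\gamma,\alpha)$ and $\bar h_\gamma=h_\gamma-\mathbb E_{P_0}h_\gamma$.

**Lemma C.3.** *Let $\gamma\sim g_t$. For every measurement on the probe $\rho$,*

$$\mathbb E_\gamma\,\mathsf A(\bar h_\gamma)\le K_t(\rho;P_0),\qquad\mathbb E_\gamma\,\|T_{\bar h_\gamma}\|_1^2\le K_t(\rho;P_0).$$

*Proof.* Put $X_f=\int f\,dM$, so that $T_f=\sigma^{1/2}X_f\sigma^{1/2}$, and define

$$q(f)=\mathbb E[f(\hat\alpha)f(\alpha)]=\operatorname{Tr}(X_fT_f)=\|\sigma^{1/4}X_f\sigma^{1/4}\|_2^2\ge0.$$

For bounded Hermitian $G$, two applications of Cauchy–Schwarz give

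$$|\operatorname{Tr}(GT_f)|^2\le q(f)\operatorname{Tr}(G\sigma^{1/2}G\sigma^{1/2})\le q(f)\operatorname{Tr}(G^2\sigma).$$

Taking $G=\operatorname{sign}T_f$ shows that $\|T_f\|_1^2\le q(f)$.

Next let $\Pi$ be the POVM of the experiment, and take $G=\int\mathsf r\,d\Pi$. Then $\operatorname{Tr}(GT_f)=\mathsf A(f)$. Also $G^2\le\int\mathsf r^2\,d\Pi$, so $\operatorname{Tr}(G^2\sigma)\le\mathsf A(f)$. Hence $\mathsf A(f)\le q(f)$.

Since $\alpha$ and $\hat\alpha$ have the same law, centering a function can only decrease $q$. Therefore

$$q(\bar h_\gamma)\le q\big(\sin\Omega(\gamma,\cdot)\big)+q\big(\cos\Omega(\gamma,\cdot)\big)=\mathbb E\cos\Omega(\gamma,\hat\alpha-\alpha).$$

The average of the right side over $\gamma$ is $K_t(\rho;P_0)$. ∎

### 3. From estimation to learning

Set $t=\kappa/4$ and $\eta=10\epsilon\le1/4$. As in Ref. [2], we hide a fringe of random frequency:

$$P_\gamma=(1+\eta\bar h_\gamma)P_0,\qquad\gamma\in\mathbb R^{2n}.\tag{C7}$$

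These laws satisfy $P_0/2\le P_\gamma\le3P_0/2$. For $P_0=g_s$ they form the three-peak family.

**Lemma C.4.** *Suppose that*

- *(a) $\mathbb E\,k_t(\alpha-\alpha')\le1/100$ for independent $\alpha,\alpha'\sim P_0$;*
- *(b) $K_t(\rho;P_0)\le K$ for every probe that the protocol may use.*

*Then learning the family (C7) requires $N\ge1/(7200\,\epsilon^2K)$ queries. A coherent protocol requires $N\ge1/(60\,\epsilon\sqrt K)$.*

*Proof.* Draw $\gamma\sim g_t$, and write $\lambda_0=\lambda_{P_0}$. By (a) and $k_{4t}\le k_t$, both $|\lambda_0(\gamma)|^2$ and $|\lambda_0(2\gamma)|^2$ have mean at most $1/100$. Moreover $\mathbb E|\gamma|^2=\kappa n/2$. By Markov's inequality, with probability at least $1-0.08-0.16-0.5>1/4$ we have

$$|\lambda_0(\gamma)|^2\le\tfrac18,\qquad|\lambda_0(2\gamma)|\le\tfrac14,\qquad|\gamma|^2\le\kappa n.$$

For such $\gamma$,

$$\operatorname{Im}\big[\lambda_{P_\gamma}(\gamma)-\lambda_0(\gamma)\big]=\eta\Big(\tfrac12-\tfrac12\operatorname{Re}\lambda_0(2\gamma)-\big(\operatorname{Im}\lambda_0(\gamma)\big)^2\Big)\ge\frac\eta4>2\epsilon.$$

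The request $\beta=\gamma$ thus distinguishes $P_\gamma$ from $P_0$ with probability at least $2/3$. Let $Q_\gamma$ denote the transcript law after all queries, or the stored state in the coherent case. Writing $d_{\rm TV}$ for total variation or trace distance, we obtain

$$\mathbb E_\gamma\,d_{\rm TV}(Q_0,Q_\gamma)\ge1/12.\tag{C8}$$

In the default model, the likelihood ratio of one round is $1+\eta\mathsf r$, where $\mathsf r$ has mean zero under $P_0$ and $|\eta\mathsf r|\le1/2$. Since $-\ln(1+x)\le-x+x^2$ on this range, the round contributes at most $\eta^2\mathsf A(\bar h_\gamma)$ to $D_{\rm KL}(Q_0\|Q_\gamma)$.

In the chain rule, histories are drawn from $Q_0$ and are therefore independent of $\gamma$. Lemma C.3 gives $\mathbb E_\gamma D_{\rm KL}(Q_0\|Q_\gamma)\le N\eta^2K$. By the inequalities of Pinsker and Jensen, the left side of (C8) is at most $\sqrt{N\eta^2K/2}$. This proves the first bound.

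For a coherent protocol, replace the queries to $P_0$ by queries to $P_\gamma$ one at a time, starting from the last. At each replacement the input was produced using $P_0$ alone. It is therefore a mixture of $d$-probes that does not depend on $\gamma$. On each such probe, the two channel outputs differ by $\eta T_{\bar h_\gamma}$. By the triangle inequality, contractivity and Lemma C.3, the left side of (C8) is at most $N\eta\sqrt K/2$. ∎

## Appendix D: Hardness of learning with bounded entanglement

Throughout this appendix, $t=\kappa/4$.

### 1. Signals of bounded support

**Theorem D.1.** *Under the hypotheses of Theorem 2, also allowing $n=1$, every $d$-ancilla protocol needs $\Omega((1+V/d)/\epsilon^2)$ queries.*

*Proof.* Let $P_0$ be uniform on $S$. Condition (a) of Lemma C.4 holds because

$$\mathbb E\,k_t(\alpha-\alpha')\le\frac{(2\pi/t)^n}{V(2\pi)^n}\le\frac1{100}.$$

Since $t\ge\varrho^2$, Theorem C.2 gives $K_t(\rho;P_0)\le\sqrt e\,d/V$. We also have $K_t\le1$. Apply Lemma C.4. ∎

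### 2. Gaussian envelopes

**Theorem D.2.** *Fix $s,\kappa,\epsilon>0$, and let $n$ be sufficiently large.*

1. *Fix $\Delta>0$. If $d\le(es)^ne^{-\Delta n}$, every coherent $d$-ancilla protocol for the three-peak family needs $\exp(\Omega(n))$ queries.*
2. *If $\kappa\ge4s$, every $d$-ancilla protocol for $\mathcal G_s$ needs*
$$N\ge\frac{(es)^n\,e^{-4ns/\kappa-2\sqrt n}}{9600\,d\,\epsilon^2}.$$

*Proof.* Let $T\ge s$ and $0<z<1$. On the region $H_z=\{|\alpha|^2\ge2nsz\}$,

$$g_s(\alpha)\le(2\pi s)^{-n}e^{-nz(1-s/T)}\,e^{-|\alpha|^2/(2T)}.$$

Theorem C.2 therefore shows that every estimator satisfies

$$\mathbb E_{g_s}\big[k_T(\hat\alpha-\alpha)\,1_{H_z}(\alpha)\big]\le d\,(es)^{-n}e^{n(1-z)+ns/T}.\tag{D1}$$

For part 1, take $P_0=g_s$, $1-z=\min(\Delta/4,1/2)$ and $T=\max(t,s,4s/\Delta)$. Adding the probability of the complement of $H_z$ gives

$$K_T(\rho;g_s)\le e^{-n\Delta/2}+e^{-n(z-1-\ln z)}.$$

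Since $k_t=k_T^{t/T}$ and $t\le T$, Jensen's inequality gives $K_t\le K_T^{t/T}=e^{-\Omega(n)}$, uniformly over probes. This step makes the threshold independent of $\kappa$. Condition (a) holds because $\mathbb E\,k_t(\alpha-\alpha')=(1+2st)^{-n}\to0$. Lemma C.4 completes this part.

For part 2, take $T=t$ and $z=1-2/\sqrt n$, and let $P_0$ be $g_s$ conditioned on $H_z$. By Chebyshev's inequality, $H_z$ has probability at least $3/4$. Thus $P_0\le\frac43g_s$, every $P_\gamma$ lies in $\mathcal G_s$, and condition (a) still holds. Equation (D1) gives

$$K_t(\rho;P_0)\le\tfrac43\,d\,(es)^{-n}e^{2\sqrt n+4ns/\kappa}.$$

Apply Lemma C.4 once more. ∎

### 3. Bounded entanglement depth

**Theorem D.3.** *Let $\theta=1-2^{-\min(1,\kappa/8)}$. Suppose that $s\le1$ and $1\le m\le(\theta/8)\,s\ln n$. For $n$ sufficiently large in terms of $\kappa$, every protocol with $d=1$ and entanglement depth at most $m$ needs*

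$$N\ge\frac{\exp(4\sqrt n/\ln n)}{7200\,\epsilon^2}$$

*queries to learn the three-peak family. Its measurements may act jointly on all modes.*

*Proof.* Consider one block of $b\le m$ modes, with any probe and any estimator. Define the loss

$$\ell(\alpha)=1-\mathbb E[k_t(\hat\alpha-\alpha)\mid\alpha]\in[0,1].$$

We first evaluate this loss under the wider law $g_2$. With $T=\max(t,2)$, Theorem C.2 gives $\mathbb E_{g_2}k_T(\hat\alpha-\alpha)\le2^{-b}\le1/2$. Jensen's inequality then gives $\mathbb E_{g_2}\ell\ge\theta$.

By Markov's inequality, the complement of the ball $|\alpha|^2\le8m/\theta$ has $g_2$-probability at most $\theta/2$. Inside this ball,

$$g_s/g_2\ge e^{-4m/(\theta s)}\ge n^{-1/2}.$$

It follows that $\mathbb E_{g_s}\ell\ge\theta/(2\sqrt n)$.

A probe of depth at most $m$ has at least $n/m\ge8n/(\theta\ln n)$ blocks. Multiplicativity of the score gives

$$K_t(\rho;g_s)\le\Big(1-\frac\theta{2\sqrt n}\Big)^{n/m}\le e^{-4\sqrt n/\ln n}.$$

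Finally, $m\ge1$ forces $s\ge8/(\theta\ln n)$. Hence $(1+2st)^{-n}\to0$ and condition (a) holds. Apply Lemma C.4. ∎

## Appendix E: Learning with lattice probes

### 1. Modular readout with one control qubit

Let $L=\sqrt{2\pi}$ and $\Gamma=d\mathbb Z\times\mathbb Z^{n-1}$. For $y>0$ and a real symmetric $n\times n$ matrix $X$, define

$$\Lambda_{X,y}=\big\{L\big(yv,\ (k+Xv)/y\big):\ v\in\mathbb Z^n,\ k\in\Gamma\big\}.$$

This lattice has covolume $d(2\pi)^n$.

**Lemma E.1.** *For all $r,\delta>0$, there is a one-query experiment with $d$-probes whose outcome satisfies*

$$Y\equiv\alpha+\xi\pmod{\Lambda_{X,y}},\qquad\Pr[\,|\xi|>r\mid\alpha\,]\le\delta\quad\text{for every }\alpha.$$

*It uses one control qubit. Its mean energy and gate count are polynomial in $n,d,y,y^{-1},\|X\|,r^{-1}$ and $\delta^{-1}$.*

*Proof.* The map $G(x,p)=(yx,(p+Xx)/y)$ is symplectic. Let $d_1=d$ and $d_i=1$ for $i>1$. With $e_i$ the standard basis vectors, put

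$$\lambda_i=G(Le_i,0),\qquad\lambda_{n+i}=G(0,Ld_ie_i),$$

$$u_i=G(0,-Le_i),\qquad u_{n+i}=G(Le_i/d_i,0).$$

The $\lambda_j$ form a basis of $\Lambda_{X,y}$, and $\Omega(u_j,\lambda_k)=2\pi\delta_{jk}$. Hence $\alpha=\sum_j\varphi_j\lambda_j$ with $\varphi_j=\Omega(u_j,\alpha)/(2\pi)$.

The operators $D(u_j)$ commute, except for the pair $D(u_1),D(u_{n+1})$, whose commutation phase is $e^{-2\pi i/d}$. Tensor these two with the clock and shift operators on $R$ to cancel that phase. This gives commuting unitaries $U_1,\dots,U_{2n}$ with

$$D(\alpha)^\dagger U_jD(\alpha)=e^{-2\pi i\varphi_j}U_j.$$

Start from the vacuum and any pure state of $R$. Perform $M$-bin phase estimation of every $U_j$ before and after the query, with $M$ a power of two. One reusable qubit suffices for this [19].

All the Kraus operators are functions of the commuting $U_j$, so we may condition on their joint spectral value. The two estimates for $U_j$ are then ordinary phase estimates of phases that differ by $\varphi_j$. Each errs by more than $\tau$, modulo one, with probability $O(1/(M\tau))$.

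Let $\hat\varphi_j$ be the first estimate minus the second, and output $Y=\sum_j\hat\varphi_j\lambda_j$. If $B$ bounds all $|\lambda_j|$ and $|u_j|$, then $|\xi|\le4nB\tau$ except with probability $O(n/(M\tau))$. Thus $M=O(1+n^2B/(r\delta))$ suffices.

Averaged over its outcomes, the preparation applies a random displacement of length at most $2nMB$. The mean probe energy is therefore $O(n^2M^2B^2)$. ∎

*Optimality in Theorem 1.* Take $X=0$ and $y=1$, and reduce $Y$ to a rectangular fundamental cell. On any compact subset of the interior of this cell, Lemma E.1 gives success probability arbitrarily close to one at any resolution $r$. Such subsets have volume arbitrarily close to $d(2\pi)^n$. Let $r\to0$. ∎

### 2. Fluctuations of the aliases

**Lemma E.2.** *Let $n\ge2$, and let the entries $X_{ij}$ with $i\le j$ be independent and uniform on $[0,d]$. Consider a family of smooth complex functions $f$, supported in a common ball, whose derivatives of each order are uniformly bounded. As $y\to0$, uniformly over the family,*

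$$\mathbb E_X\sum_{\lambda\in\Lambda_{X,y}}f(\lambda)=f(0)+\frac{\int f}{d(2\pi)^n}+o(1),$$

$$\operatorname{Var}_X\sum_{\lambda\in\Lambda_{X,y}}f(\lambda)\le\frac{4\zeta(n)^2\int|f|^2}{d(2\pi)^n}+o(1),$$

*where $\zeta$ is the Riemann zeta function.*

*Proof.* Define the partial Fourier transform

$$\Phi(u,w)=\int_{\mathbb R^n}f(Lu,Lp)\,e^{-2\pi iw\cdot p}\,dp.$$

For small $y$, the lattice points with $v=0$ contribute exactly $f(0)$. For each $v\ne0$, Poisson summation over $\Gamma$ expresses the contribution as

$$\sum_{j\in\Gamma^*}c_{j,v}\,e^{2\pi i\,j\cdot Xv},\qquad c_{j,v}=\frac{y^n}d\,\Phi(yv,yj),$$

where $\Gamma^*=d^{-1}\mathbb Z\times\mathbb Z^{n-1}$.

Regard $j\cdot Xv$ as a linear form in the entries of $X$. Its coefficients are those of the quadratic polynomial $(j\cdot x)(v\cdot x)$, and they lie in $d^{-1}\mathbb Z$. Two of the characters above are therefore orthogonal unless their polynomials agree. In particular, the terms with $j\ne0$ have mean zero. The terms with $j=0$ form a Riemann sum converging to $\int f/(d(2\pi)^n)$, which proves the first claim.

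Now take all vectors $j,v,j',v'$ nonzero. By unique factorization, equality of the polynomials forces $j'v'^{\sf T}$ to equal $jv^{\sf T}$ or its transpose. Consequently

$$\operatorname{Var}\le2\sum_{jv^{\sf T}=j'v'^{\sf T}}|c_{j,v}|\,|c_{j',v'}|.$$

Each pair in this sum has the form

$$(j,v)=(bj_0,av_0),\qquad(j',v')=\pm(aj_0,bv_0),$$

where $a,b$ are coprime positive integers, $j_0\in\Gamma^*\setminus0$ and $v_0\in\mathbb Z^n\setminus0$. Applying Cauchy–Schwarz for each $a$, $b$ and sign gives

$$\operatorname{Var}\le\frac4d\sum_{a,b\ge1}\frac{\sqrt{J_y(a,b)\,J_y(b,a)}}{(ab)^n},$$

where

$$J_y(a,b)=\frac{(ay)^n(by)^n}d\sum_{v_0\ne0,\ j_0\ne0}|\Phi(ayv_0,byj_0)|^2.$$

For fixed $a$ and $b$, this Riemann sum tends to $\int|\Phi|^2=(2\pi)^{-n}\int|f|^2$, uniformly over the family.

It is also bounded uniformly in $y$, $a$, $b$ and $f$. Indeed,

$$|\Phi(u,w)|^2\le C(1+|u|)^{-n-1}(1+|w|)^{-n-1},$$

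and for any lattice in $\mathbb R^n$ the quantity $h^n\sum_{x\ne0}(1+h|x|)^{-n-1}$ is bounded over $h>0$. Since $\sum_{a,b}(ab)^{-n}=\zeta(n)^2<\infty$, dominated convergence proves the second claim. ∎

### 3. Learning at a cost proportional to volume

**Theorem E.3.** *Let $n\ge2$, and let $S$ be compact with volume $V(2\pi)^n$. Let $\mathcal P$ be a tight family of laws satisfying $P(S)\ge1-\epsilon/8$. For every $\kappa$, a nonadaptive finite-energy $d$-ancilla protocol learns $\mathcal P$ with $O((1+V/d)/\epsilon^2)$ queries. The implied constant is universal.*

*Proof.* Set $N=\lceil C(1+V/d)/\epsilon^2\rceil$ for a large universal $C$. By tightness, there is a compact $S'\supset S$ with $P(S')\ge1-1/(100N)$ for all $P\in\mathcal P$. With probability at least $0.99$, all $N$ displacements lie in $S'$. Conditioned on this event, they are independent with law $P'=P(\cdot\mid S')$. This law satisfies

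$$P'(S)\ge1-\epsilon/8,\qquad|\lambda_{P'}-\lambda_P|\le\epsilon/8.$$

Choose a smooth compactly supported function $0\le\chi\le1$ that equals one on $S$ and has $\int\chi^2\le(V+1)(2\pi)^n$. Put $F_\beta(\alpha)=\chi(\alpha)e^{i\Omega(\beta,\alpha)}$.

In each round, draw a fresh $X$ as in Lemma E.2, run the experiment of Lemma E.1, and store $(X,Y)$. On receiving $\beta$, output the average over rounds of

$$Z(Y)=\sum_{\lambda\in\Lambda_{X,y}}F_\beta(Y+\lambda)-\frac{\int F_\beta}{d(2\pi)^n}.$$

Apply Lemma E.2 to the functions $F_\beta(\alpha+\cdot)$, with $\alpha\in S'$ and $|\beta|^2\le\kappa n$. Since $4\zeta(n)^2<11$, we can fix $y$ so that for all these $\alpha$ and $\beta$,

$$|\mathbb E_XZ(\alpha)-F_\beta(\alpha)|\le\frac\epsilon{16},\qquad\operatorname{Var}_XZ(\alpha)\le1+\frac{11(V+1)}d.$$

For this $y$, the function $Z$ is periodic, bounded and Lipschitz, uniformly in $X$ and $\beta$. We may therefore choose $r$ and $\delta$ in Lemma E.1 so that replacing $\alpha$ by $Y$ changes the mean by at most $\epsilon/16$ and the second moment by at most one.

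The cutoff $\chi$ contributes a further bias of at most $\epsilon/8$. The total bias is thus below $\epsilon/2$, and the variance per round is $O(1+V/d)$. For large $C$, Chebyshev's inequality bounds the conditional failure probability by $1/4$. The overall failure probability is below $1/3$. ∎

**Corollary E.4.** *For $n\ge2$ and all $s,\kappa,d$, the class $\mathcal G_s$ can be learned with*

$$O\!\left(\epsilon^{-2}\Big(1+d^{-1}(es)^ne^{4\sqrt{n/\epsilon}}\Big)\right)$$

*queries.*

*Proof.* Let $S$ be the centered ball with $\varrho^2=2ns+8s\sqrt{n/\epsilon}$. Chebyshev's inequality gives $P(S)\ge1-\epsilon/8$ throughout $\mathcal G_s$, which is a tight family. Finally,

$$V=\frac{(\varrho^2/2)^n}{n!}\le(es)^ne^{4\sqrt{n/\epsilon}}.\qquad∎$$

### 4. Efficient learning below the threshold

**Theorem E.5.** *For every $s<1/e$ there is a constant $C_s$ with the following property. If $m=\lceil C_s\ln(n/\epsilon)\rceil\le n$, then $\mathcal G_s$ can be learned with $\lceil12/\epsilon^2\rceil$ queries, $d=1$, one control qubit, and entanglement depth below $2m$. The mean energy, gate count and classical running time are polynomial in $n$, $\kappa$ and $1/\epsilon$.*

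*Proof.* Fix $u\in(s,1/e)$, and divide the modes into blocks with sizes in $[m,2m)$. For a block of size $b$, choose a prime $q\in[4b,8b]$. In each round, draw a uniformly random symmetric matrix $\widetilde X$ with entries in $\{0,\dots,q-1\}$, and apply Lemma E.1 to

$$\Lambda=\Lambda_{\widetilde X/q,\,q^{-1/2}}=\sqrt{2\pi/q}\,\big\{(v,v')\in\mathbb Z^{2b}:\ v'\equiv\widetilde Xv\pmod q\big\}.$$

Decode the block as a shortest vector of $Y+\Lambda$. After rescaling, this is a closest-vector problem with rational data in dimension $2b$. It can be solved deterministically in time $2^{O(b)}$ times a polynomial in the input length [20], which is polynomial in our parameters.

Let $\varrho=\sqrt{2bu}$, and let $\alpha$ denote the displacement of the block. The decoder returns $\alpha+\xi$ whenever the following hold:

- $|\alpha|\le\varrho$;
- $|\xi|\le1$;
- no nonzero $\lambda\in\Lambda$ satisfies $|\alpha+\lambda|\le\varrho+2$.

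Under $g_s$, the first condition fails with probability $e^{-\Omega(b)}$, because $u>s$.

For the third, fix $|\alpha|\le\varrho$. A nonzero lattice vector with $v\equiv0\pmod q$ has length at least $\sqrt{2\pi q}>2\varrho+2$, so it cannot violate the condition. If $v\not\equiv0$, then $\widetilde Xv$ is uniform modulo $q$, and the point indexed by $(v,v')$ belongs to $\Lambda$ with probability $q^{-b}$.

The cubic cells of $\sqrt{2\pi/q}\,\mathbb Z^{2b}$ have volume $(2\pi/q)^b$ and half-diagonal less than one. A union bound therefore shows that the third condition fails with probability at most

$$q^{-b}\,\frac{\pi^b(\varrho+3)^{2b}/b!}{(2\pi/q)^b}\le\left(\frac{e(\varrho+3)^2}{2b}\right)^b=\big(eu+o(1)\big)^b.$$

This is $e^{-\Omega(b)}$, because $u<1/e$.

In Lemma E.1 take $r=\min(1,\epsilon/(4n\sqrt\kappa))$ and $\delta=\epsilon/(32n)$. For large $C_s$, a union bound shows that every block is decoded within $r$, except with probability $\epsilon/16$ under $g_s$. For $P\le2g_s$, the failure probability is at most $\epsilon/8$.

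On success, the full estimate satisfies

$$|\Omega(\beta,\hat\alpha-\alpha)|\le\sqrt{\kappa n}\cdot r\sqrt n\le\epsilon/4.$$

Hence $e^{i\Omega(\beta,\hat\alpha)}$ has modulus one and bias at most $\epsilon/2$. By Chebyshev's inequality, its average over $\lceil12/\epsilon^2\rceil$ rounds is within $\epsilon$ of $\lambda_P(\beta)$ with probability at least $2/3$. ∎

## Appendix F: Open directions

Theorem 3 locates the threshold for every $\kappa$, but determines the exponent above it only as $\kappa\to\infty$. It does not treat the critical point $s=1/e$. For $n=1$ we prove only the lower bound of the volume law, since the series in Lemma E.2 diverges. All of our protocols assume noiseless control.

> **Open Problem (Volume law with quantum memory).** For coherent $d$-ancilla protocols, Lemma C.4 and the proof of Theorem D.1 give a lower bound of order $\sqrt{V/d}$ at constant accuracy. Theorem E.3 uses order $V/d$ queries. Can a quantum memory close any part of this gap while its entanglement with the sensor stays bounded?
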